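\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\gM}{g_{\rm max}}
\newcommand{\gm}{g_{\rm min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}

\title{On the limits of derivative-free control with prescribed performance under unknown time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking with prescribed performance is studied for strict-feedback systems with $m$ outputs, linearly bounded drift and small initial error. Some gains, possibly including that of the error sensor, are unknown measurable functions of time, positive definite with known bounds. The others equal the identity. Let $\ell$ be the number of integrators between the first and the last unknown gain. It is proven that tracking by output feedback is possible for all values of the bounds if and only if $\ell\le2$ for $m=1$, and $\ell=0$ for $m\ge2$. In these cases a zero-order hold controller with uniform sampling suffices. In all other cases, for sufficiently wide bounds, no deterministic causal controller can even guarantee a bounded output. For scalar systems of relative degree $r\ge3$ with small relative sensor error $\rho$, the largest tolerable ratio of the input gain bounds has exact order $\rho^{-1/(r-1)}$. Linear finite-difference feedback attains this order.
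\end{abstract}

\section{Introduction}
This paper asks for which uncertain systems a controller with the following three properties exists:
\begin{enumerate}[label=(\roman*)]
\item\label{o1} the error $e=y-\yr$ between output and reference stays in a prescribed funnel,
\item\label{o2} neither derivatives of the output nor other states are measured,
\item\label{o3} the sensor is read at uniform sampling times, and the input is held in between.
\end{enumerate}
Lanza~\cite{Lanza} proposed a finite-difference controller for this task, for multivariable systems of relative degree two, and expected the method to extend to higher relative degree. In his class a bounded measurable disturbance may act on the input gain, which can therefore vary arbitrarily fast. He also relates the class to state-space models with disturbance-dependent vector fields \cite[Rem.~2.1]{Lanza}. In such models the disturbance may act on other gains as well. Higher derivatives of the measured signal then need not exist, and it is unclear what can replace them.

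Objective~\ref{o1} alone is met by funnel control~\cite{IRS,BIR} and by prescribed performance control~\cite{BR}. The latter handles unknown gains in every equation of a triangular system, but it uses the full state. Objectives~\ref{o1} and~\ref{o3} are combined in~\cite{LanzaEtAl}, using sampled derivatives.

Objective~\ref{o2} has been approached with filters~\cite{IRT,SB}, high-gain observers~\cite{DBR} and difference quotients~\cite{PJ}. For stabilisation, difference quotients have a longer history~\cite{Levant,Kar,FIM}. A separate line of work treats an unknown, non-differentiable sensor gain, within a computed tolerance~\cite{CQSL} or within a large range~\cite{LYK,SL}. These results give sufficient conditions. Known obstructions to feedback arise from superlinear growth~\cite{MPD}, from nonparametric uncertainty in discrete time~\cite{XG}, or from multiplicative observation noise in a strongly unstable discrete-time plant~\cite{DPRZ}. Patterns of time-varying uncertainty that permit quadratic stabilisation by \emph{state} feedback were characterised in~\cite{Wei}. We know of no characterisation of the patterns of unknown gains that permit output feedback.

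We give such a characterisation, valid for all deterministic causal controllers, for strict-feedback systems with linearly bounded drift and small initial error. The unknown gains are measurable and positive definite with known bounds. What decides is the number $\ell$ of integrators between the first and the last of them. Objectives \ref{o1}--\ref{o3} can be met for all values of the bounds exactly when $\ell\le2$ in the scalar case and $\ell=0$ in the multivariable case. Beyond these limits, and for wide enough bounds, continuous measurement, unlimited memory and unlimited input do not suffice to keep the output bounded.

The obstruction is present however small the uncertainty of the first gain is, and we quantify this. For scalar systems of relative degree $r\ge3$, a small relative sensor error $\rho$ limits the tolerable ratio $\gM/\gm$ of the input gain to the order $\rho^{-1/(r-1)}$. Finite differences attain this order. For $r\le2$ there is no such limit. Thus the extension expected in~\cite{Lanza} exists for scalar systems, but from relative degree three on it requires a sensor precision that no other design can avoid.

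Section~\ref{S:problem} fixes the systems and the admissible controllers. The feedback laws are built in Section~\ref{S:design}, and the theorems are stated in Section~\ref{S:main}. Section~\ref{S:ex} contains examples, and Section~\ref{S:concl} names open questions. All proofs are in the appendix.

\medskip\noindent\textbf{Notation.}
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm, and matrices carry the induced norm. $L^p$ and $W^{k,\infty}$ are the usual Lebesgue and Sobolev spaces. For a sampling time $\tau$ we write $(Dz)(t)=(z(t)-z(t-\tau))/\tau$. We often use that $D^kz(t)$ is a weighted average of $z^{(k)}$ over $[t-k\tau,t]$ if $z^{(k-1)}$ is absolutely continuous.

\section{Problem statement}\label{S:problem}
\subsection{System class}
For $r,m\ge1$ we study
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_k(t)&=G_k(t)x_{k+1}(t)+f_k(t),\qquad k=1,\dots,r,\\
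x_{r+1}&=u,\qquad y=x_1,\qquad z(t)=G_0(t)\,\big(y(t)-\yr(t)\big),
\end{aligned}
\end{equation}
with $x_k(t),u(t)\in\R^m$. The controller has access to $z$ only. A nonempty set $S\subseteq\{0,\dots,r\}$ lists the unknown gains, and we put
\[
i:=\min S,\qquad j:=\max S,\qquad \ell:=j-i .
\]
For $K\ge1$ define the compact convex set
\[
\cG_K:=\{G\in\R^{m\times m}:\ \|G\|\le K,\ \ip{v}{Gv}\ge\|v\|^2/K\text{ for all }v\in\R^m\}.
\]

\begin{ass}\label{A:gain}
For $k\in S$ the function $G_k:\Rp\to\cG_K$ is measurable. For $k\notin S$ we have $G_k\equiv I$.
\end{ass}

\begin{ass}\label{A:drift}
The $f_k$ are measurable, and $\|f_k(t)\|\le L(1+\|x_1(t)\|+\dots+\|x_k(t)\|)$. Moreover, $\yr\in W^{1,\infty}$, and $\|x(0)\|$, $\|\yr\|_\infty$ and $\|\dot y_{\rm ref}\|_\infty$ are at most $L$.
\end{ass}

The designer knows $r,m,S,K$ and $L>0$.

\begin{remark}
The signals $G_k,f_k$ may be generated by nonlinear functions of the state, of disturbances and of internal states. Our feasibility proof uses the bounds only until the error first leaves the funnel. Hence it covers bounded-input bounded-state internal dynamics driven by $y$.
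\end{remark}

\subsection{Control objective}
Let $\vp\in W^{1,\infty}(\Rp,\R)$ with $\inf\vp>0$. The goal is
\begin{equation}\label{eq:goal}
\vp(t)\|e(t)\|<1\quad\text{for all }t\ge0,\qquad x,u\in L^\infty .
\end{equation}
A \emph{zero-order hold (ZoH) controller} with sampling time $\tau$ applies on $[k\tau,(k+1)\tau)$ a constant input determined by $z(0),\dots,z(k\tau)$. We call $(m,r,S)$ \emph{solvable} if for all $K,L,\vp$ there are $\delta_0,\tau>0$ and a ZoH controller that achieves~\eqref{eq:goal} whenever Assumptions~\ref{A:gain} and~\ref{A:drift} hold and $\|e(0)\|\le\delta_0$. The last condition takes the place of $e(0)=0$ in~\cite{Lanza}.

The negative results concern a much larger class. A \emph{causal controller} is any deterministic rule
\[
u(t)=\mathcal K\big(t,z|_{[0,t]}\big).
\]
No regularity is required of $\mathcal K$, and it may be undefined for some arguments. A closed-loop solution on $[0,t_{\max})$ consists of a locally absolutely continuous $x$ and a locally integrable $u$ that satisfy the equations almost everywhere. The controller \emph{fails} on a given plant and initial state if there is no solution, or if some maximal solution has $t_{\max}<\infty$ or unbounded $y$.

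\section{Controller design}\label{S:design}
We first solve an idealised problem without drift and then transfer its solution to sampled data.

\subsection{Preliminary considerations}
Consider the chain
\begin{equation}\label{eq:chain}
\dot\xi_k=G_k\xi_{k+1}+\Delta_k\quad(k=1,\dots,r),\qquad \xi_{r+1}=w,\qquad z=G_0\xi_1,
\end{equation}
with input $w$, perturbation $\Delta$, and gains as in Assumption~\ref{A:gain}. Difference quotients of $z$ reveal the state up to the first unknown gain. This motivates the set of \emph{ideal observations}
\[
O(\xi):=\{(\xi_1,\dots,\xi_i,G\xi_{i+1}):G\in\cG_K\}\ \text{ if }i<r,\qquad O(\xi):=\{\xi\}\ \text{ if }i=r .
\]

A \emph{strategy} acts on~\eqref{eq:chain} with $\Delta=0$. It makes a \emph{move}, that is, it applies a bounded measurable input for a time $h>0$ of its choice. It then receives an arbitrary element of $O(\xi)$ and, knowing all previous observations, makes the next move or stops. It \emph{wins from} $X\subset\R^{rm}$ if, for all $\xi(0)\in X$, all gains and all observations, it stops after finitely many moves with $\|\xi\|<1/2$.

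A \emph{routine} with period $\tau$ is a ZoH controller that reads $z(\tau),z(2\tau),\dots$ and stops at a sampling time, possibly at $0$. A compact set $X$ is \emph{tractable} if there are an open set $U\supset X$ and $M,\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ there are $\nu>0$ and a routine with period $\tau$ such that
\begin{itemize}
\item whatever it reads, the routine stops by time $M$ and keeps $\|w\|\le M$;
\item if $\xi(0)\in U$ and $\int\|\Delta\|\le\nu$ over the run, then $\|\xi\|\le1/2$ when it stops.
\end{itemize}

\begin{lemma}\label{L:robust}
If some strategy wins from a compact set $X$, then $X$ is tractable.
\end{lemma}

The proof uses sets of consistent states as in~\cite{BeRh} and a compactness argument in the spirit of~\cite{Sontag}.

\begin{lemma}\label{L:win}
Let $\ell=0$, or let $m=1$ and $\ell\le2$. Then for every $K$ some strategy wins from the closed unit ball.
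\end{lemma}

\subsection{Design parameters}\label{S:par}
Suppose the unit ball is tractable. Fix a routine with period $\tau_*$ and tolerance $\nu\le1$. By Gronwall's inequality we may enlarge $M$ so that also $\|\xi\|\le M$ during the run. The routine is run \emph{at level} $A>0$ by dividing its samples by $A$ and multiplying its inputs by $A$. Such a run lasts between $\tau_*$ and $M$, and by linearity
\begin{equation}\label{eq:level}
\|\xi(0)\|\le A,\ \ \int\|\Delta\|\le\nu A
\quad\Longrightarrow\quad
\begin{cases}\|\xi\|,\|w\|\le MA&\text{during the run},\\ \|\xi\|\le A/2&\text{at its end.}\end{cases}
\end{equation}
For $\ve\in(0,1]$ the high-gain scaling
\begin{equation}\label{eq:scale}
\xi_1(s)=e(\ve s),\qquad \xi_k(s)=\ve^{k-1}x_k(\ve s)\ \ (k\ge2),\qquad w(s)=\ve^ru(\ve s)
\end{equation}
turns~\eqref{eq:sys} into~\eqref{eq:chain}, with $\Delta_1=\ve(f_1-\dot y_{\rm ref})$ and $\Delta_k=\ve^kf_k$ for $k\ge2$. Assumption~\ref{A:drift} gives
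\begin{equation}\label{eq:Delta}
\|\Delta\|\le\ve L_1(1+\|\xi\|),
\end{equation}
where $L_1$ depends only on $L$ and $r$. We choose
\begin{equation}\label{eq:par}
A=\frac1{3M\|\vp\|_\infty},\quad \delta_0=\frac A2,\quad
\ve=\min\Big\{1,\frac A{2L},\frac{\nu A}{ML_1(1+2MA)}\Big\},\quad \tau=\ve\tau_* .
\end{equation}

\subsection{Derivative-free zero-order hold feedback}\label{S:law}
The controller for~\eqref{eq:sys} runs the routine at level $A$ in the scaled time $s=t/\ve$, applies $u=\ve^{-r}w$, and restarts the routine whenever it stops.

For the scalar input-output form there is also an explicit linear law. Let $r\ge2$ and
\begin{equation}\label{eq:io}
e^{(r)}=f+gu,\qquad z=\theta e,\qquad |f|\le F,\quad 0<\gm\le g\le\gM,\quad|\theta-1|\le\rho,
\end{equation}
with $F>0$ and measurable $f,g,\theta$. The bounds on $f,g$ are required only as long as $|e|,\dots,|e^{(r-1)}|$ have not exceeded $1$. For $\yr\in W^{r,\infty}$ this includes the scalar systems of~\cite{Lanza} and their analogues of higher relative degree, without growth conditions. With $n=r-1$ and $\kappa=\gM/\gm$ set
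\begin{equation}\label{eq:fd}
u(t)=-\frac{\big((D+\omega)^nz\big)(k\tau)}{32\,n\,\tau\,\gM}\quad\text{for }t\in[k\tau,(k+1)\tau),
\qquad \omega=\frac1{512\,n\,3^n\kappa\,\tau}.
\end{equation}
Samples at negative times are replaced by zero.

\section{Main results}\label{S:main}
The first theorem decides solvability for every pattern of unknown gains.

\begin{theorem}\label{T:main}
The triple $(m,r,S)$ is solvable if and only if
\begin{equation}\label{eq:crit}
\ell=0,\qquad\text{or}\qquad m=1\ \text{ and }\ \ell\le2 .
\end{equation}
More precisely:
\begin{enumerate}[label=(\alph*)]
\item If~\eqref{eq:crit} holds, then the first controller of Section~\ref{S:law}, with the parameters~\eqref{eq:par}, achieves~\eqref{eq:goal} whenever Assumptions~\ref{A:gain} and~\ref{A:drift} hold and $\|e(0)\|\le\delta_0$.
\item If~\eqref{eq:crit} does not hold, then for every $\rho\in(0,1/2]$ there is $K\ge2$ with the following property. Let $\yr=0$ and let $L>0$ be arbitrary. Every causal controller fails on some system~\eqref{eq:sys} with $\|x(0)\|\le L$, $\|f_k\|_\infty\le L$ and symmetric gains satisfying
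\begin{equation}\label{eq:bad}
\|G_i(t)-I\|\le\rho,\qquad \tfrac12I\preceq G_j(t)\preceq KI,\qquad G_k\equiv I\ \ (k\ne i,j).
\end{equation}
If $\ell\ge2$, one can take $f=0$. If $\ell\ge3$, one can take $K=C\rho^{-1/(\ell-1)}$ with $C$ depending only on $\ell$.
\end{enumerate}
\end{theorem}

Part~(b) rests on a dilemma. If the controller hardly acts, the state grows by itself. If it acts, a short burst of $G_j$ amplifies the action and again enlarges the state, while a small change of $G_i$ hides the burst from the sensor. The delicate point is a zero crossing of $x_{i+1}$, where a relative error can hide nothing. For $m=1$ and $\ell\le2$ the controller can exploit these crossings. For $\ell\ge3$ the burst can be shaped so that the crossing time is preserved.

The second theorem shows that the exponent in part~(b) is sharp.

\begin{theorem}\label{T:sharp}
Consider~\eqref{eq:io} with $\rho\in(0,1/2]$. There are constants $c_r,C_r>0$, depending only on $r$, such that the following holds.
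\begin{enumerate}[label=(\alph*)]
\item Let $r\ge2$ and $\rho\kappa^{r-1}\le c_r$. For each sufficiently small $\tau$, and all $(e,\dots,e^{(r-1)})(0)$ in a neighbourhood of zero depending on $\tau$, the law~\eqref{eq:fd} yields a bounded input and
\[
|e^{(k)}(t)|\le2^kF\omega^{k-r},\qquad t\ge0,\quad k=0,\dots,r-1 .
\]
In particular, $\vp|e|<1$ if $\tau$ is small enough.
\item Let $r\ge3$ and $\rho\kappa^{r-1}\ge C_r$. Then every causal controller fails on some system~\eqref{eq:io} with $f=0$, $\yr=0$ and arbitrarily small initial state.
\end{enumerate}
\end{theorem}

Part~(a) is a quantitative version of the difference-quotient designs in \cite{Levant,Kar,FIM,Lanza}. Its purpose here is to match part~(b).

\begin{remark}
The obstruction is due to missing information alone. Suppose the state is measured, and let $f=0$ and $\yr=0$. Put $s_1=x_1$, $s_{k+1}=x_{k+1}+\lambda_ks_k$ and $u=-\lambda_rs_r$. If $\lambda_1,\dots,\lambda_r$ are chosen large one after the other, the standard backstepping estimate shows that $\sum_k\|s_k\|^2$ decays exponentially, for any given $m,r,S,K$.
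\end{remark}

\section{Examples}\label{S:ex}
\begin{example}
For three natural patterns, Theorem~\ref{T:main} gives the following solvable orders.
\begin{center}
\begin{tabular}{lcc}
unknown gains & $m=1$ & $m\ge2$\\\hline
a single gain, in any position & all $r$ & all $r$\\
all plant gains, exact sensor: $S=\{1,\dots,r\}$ & $r\le3$ & $r=1$\\
sensor and input gain: $S=\{0,r\}$ & $r\le2$ & none
\end{tabular}
\end{center}
The number of unknown gains does not decide. For $m=1$ and $r=4$ the pattern $\{1,2,3\}$ is solvable, whereas $\{1,4\}$ is not.
\end{example}

\begin{example}
Let a point mass on a line be driven by a force with unknown time-varying gain, and let its position error be measured with relative error $\rho<1$. Every finite gain ratio $\kappa$ can be handled. Now let the input set the rate of change of the force, so that $y^{(3)}=gu$. For small $\rho$ the tolerable ratio is then of order $\rho^{-1/2}$. For a mass in the plane, $\ddot y=Gu$, with matrix gains in sensor and actuator, every $\rho>0$ already limits the tolerable range of $G$.
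\end{example}

\section{Conclusion and outlook}\label{S:concl}
For the class~\eqref{eq:sys} we determined all patterns of unknown gains under which derivative-free tracking with prescribed performance is possible for arbitrary known bounds. Whenever it is possible, uniform sampling with zero-order hold is enough. For scalar input-output systems with $r\ge3$ we also found the exact order of the trade-off between sensor precision and input gain uncertainty.

Some questions remain. The sampling time in Theorem~\ref{T:main}(a) comes from a compactness argument and is not explicit. The destabilising gains depend on the deterministic controller and obey no rate bound, so randomised controllers and slowly varying gains are not covered by the negative results. Finally, the sharp order of the trade-off for matrix gains is not determined here.

\appendix
\section{Proof of Theorem~\ref{T:main}(a)}

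\begin{proof}[Proof of Lemma~\ref{L:robust}]
Fix a move with duration $h$ and input $w$. For $\Delta=0$ and $\xi(0)$ in a compact set, the possible pairs $(\xi(0),\xi(h))$ form a compact set. Indeed, along a subsequence the trajectories converge uniformly and the gains converge weak$^*$. The limit gains are admissible because $\cG_K$ is compact and convex, and the integral equation passes to the limit. Consequently
\[
\Gamma:=\{(\xi(h),o):\xi(0)\in X,\ o\in O(\xi(h))\}
\]
and its fibres $X_o:=\{\xi:(\xi,o)\in\Gamma\}$ are compact.

\emph{Step 1. If all nonempty $X_o$ are tractable, then so is $X$.}
Let $U_o$ be the open set belonging to $X_o$. By compactness of $\Gamma$ there is $\gamma_o>0$ such that
\begin{equation}\label{eq:usc}
(\xi',o')\in\Gamma,\quad\|o'-o\|\le3\gamma_o,\quad\|\xi-\xi'\|\le\gamma_o\quad\Longrightarrow\quad\xi\in U_o .
\end{equation}
Finitely many of the balls with centre $o$ and radius $\gamma_o$ cover all possible observations. Call their centres $o_a$ and their radii $\gamma_a$, and let $\gamma=\min_a\gamma_a$.

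Put $N=\lceil h/\tau\rceil$, with $\tau$ so small that $N>r$. Extend $w$ by zero and let $w_\tau$ consist of its averages over the sampling intervals. Then $w_\tau\to w$ in $L^1$ as $\tau\to0$. The routine applies $w_\tau$ on $[0,N\tau]$ and computes
\[
\hat o=(z,Dz,\dots,D^{\min\{i,r-1\}}z)(N\tau).
\]

Suppose first that $\Delta=0$. Let $\xi'$ be the trajectory with the same gains and with input $w$, starting at a point of $X$ nearest to $\xi(0)$. By Gronwall's inequality, $\xi$ is uniformly close to $\xi'(h)$ on $[(N-r)\tau,N\tau]$ if $\tau$ and $\dist(\xi(0),X)$ are small. For $k<i$, the quotient $D^kz(N\tau)$ is an average of $\xi_{k+1}$ over part of this interval. For $k=i<r$ it is an average of $G_i\xi_{i+1}$, or its point value if $i=0$. Averages of $G_i$ lie in $\cG_K$, so $\hat o$ is close to $O(\xi'(h))$. All estimates are uniform in the gains.

A perturbation with $\int\|\Delta\|\le\nu$ changes $\xi$ by $O(\nu)$ and $\hat o$ by $O(\nu\tau^{-r})$. We can therefore choose $U$ and $\tau_0$, and then $\nu$ depending on $\tau$, such that always
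\[
\|\xi(N\tau)-\xi'(h)\|\le\gamma,\qquad\|\hat o-o'\|\le\gamma\quad\text{for some }o'\in O(\xi'(h)).
\]
Then some index $a$ satisfies $\|\hat o-o_a\|\le2\gamma_a$. For any such index~\eqref{eq:usc} gives $\xi(N\tau)\in U_{o_a}$. The routine picks the first one and continues with the routine of $X_{o_a}$. If no index fits, it stops. There are only finitely many continuations, so $M$, $\tau_0$ and $\nu$ can be adjusted to suit all of them.

\emph{Step 2.}
Suppose a strategy wins from $X$, but $X$ is not tractable. Compact subsets of $\{\|\xi\|<1/2\}$ are tractable, by stopping at once. Hence the strategy cannot stop while the set of states consistent with its history is not tractable. By Step~1, its next move admits an observation after which this set is again nonempty, compact and not tractable. This produces an infinite history, each finite part of which is realised by a trajectory. By the compactness noted above and a diagonal argument, one trajectory realises the whole history. The strategy never stops on it, a contradiction.
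\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:win}]
A strategy always knows a bound on $\|\xi\|$, since it knows $K$ and its own inputs. It can obtain a first observation by a move with $w=0$. We treat three basic cases and two extensions.

\emph{Step 1. $S=\{r\}$.}
The state is observed. Put $\zeta=(\xi_1,\dots,\xi_{r-1})$ and $s=\sum_{k=1}^r\binom{r-1}{k-1}\xi_k$. Then $\dot\zeta=H\zeta+Bs$ with $H$ Hurwitz, and $\dot s-G_rw$ is a fixed linear function of $\xi$. Let $H^\top P+PH=-I$ and $V=\ip{\zeta}{P\zeta}+\|s\|^2$. For large $\lambda$ the feedback $w=-\lambda s$ gives $\dot V\le-cV$ with $c>0$, uniformly in $G_r$. Holding it over moves of length $h$ changes $\dot V$ by $O(h)V$. Thus a small $h$ wins.

\emph{Step 2. $r=1$ and $0\in S$.}
Either $G_1=I$ or $m=1$. Applying $w=-o$ for a time $h$, where $o$ is the last observation, maps $\xi$ to $(I-hH)\xi$ with some $H\in\cG_{K^2}$. For $h=K^{-6}$ this multiplies $\|\xi\|^2$ by at most $1-K^{-8}$. Repetition wins.

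\emph{Step 3. $m=1$, $r=2$ and $0\in S$.}
Only the sign of $\xi_1$ will be used. Let $\gamma>0$ be small. First apply $w=1$ for the time $2K$, so that $\xi_2>0$. Then repeat the following two moves.
\begin{itemize}
\item Apply $w=-\gamma/K$ for one time unit. This lowers $\xi_2$ by an amount in $[\gamma/K^2,\gamma]$.
\item Apply $w=0$ for a time longer than $Kb/\gamma$, where $b$ is a known bound on $|\xi_1|$. Afterwards $\xi_1>0$ if $\xi_2\ge\gamma$, and $\xi_1<0$ if $\xi_2\le-\gamma$.
\end{itemize}
Leave the loop the first time that $\xi_1<0$ after the second move. This happens after finitely many rounds. At that time $\xi_2<\gamma$, and $\xi_2>-\gamma$ held before the last round. Hence $-2\gamma<\xi_2<\gamma$.

Put $h=1/(4K^3)$ and apply $w=3K\gamma/h$ for the time $h$. Now $\gamma\le\xi_2\le4K^2\gamma$. Continue with moves of length $h$ and $w=0$ until $\xi_1\ge0$ is observed. Each of these moves, including the pulse, changes $\xi_1$ by at most $\gamma$. We end with $0\le\xi_1\le\gamma$ and $|\xi_2|\le4K^2\gamma$, which wins for small $\gamma$.

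\emph{Step 4. $r\ge2$ and $r\notin S$, assuming the lemma for order $r-1$.}
The subchain $\zeta=(\xi_1,\dots,\xi_{r-1})$ with input $\xi_r$ has pattern $S$. By Lemma~\ref{L:robust} it has a routine satisfying~\eqref{eq:level}. Here $\xi_r=c+v$, where $c=\xi_r(0)$ is unknown and $v=\int w$ can be made any continuous piecewise linear function with $v(0)=0$.

We first estimate $c$. Hold $v=-a$ for a time $h\ge1$ and let $z$ be the first component of the next observation. Repeated integration gives
\[
(r-1)!\,h^{1-r}z=\tilde G(c-a)+O(1/h),
\]
with a known constant in the error term. The matrix $\tilde G$ is an average of products of values of $G_0,\dots,G_{r-1}$. In these products either just one factor differs from $I$, or $m=1$ and at most three factors do. Hence $\tilde G\in\cG_{K^3}$. Let $a$ run through a finite $\gamma$-net of the unit ball, each time with $h$ so large that the error term is at most $\gamma$. The point $a$ for which the left-hand side has the smallest norm satisfies
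\[
\|c-a\|\le K^3(K^3+2)\gamma=:\gamma'.
\]
We choose $\gamma$ such that $\gamma'<\min\{1/4,\ \nu/(4KM)\}$.

Move $v$ to $-a$ and let $2^N\ge1$ be a known bound on $\|\zeta\|$. Run the routine of the subchain at the levels $2^N,2^{N-1},\dots,1/2$. When it asks for the value $\hat w$ on a sampling interval, use $v=-a+\chi\hat w$. Here $\chi$ is a trapezoid that vanishes at both ends of the interval and is close to $1$ in $L^1$. The subchain sees the perturbation $G_{r-1}(c-a+(\chi-1)\hat w)$. Its integral over a run at level $A\ge1/2$ is at most
\[
KM\gamma'+KMA\int|\chi-1|\le\nu A
\]
for steep enough $\chi$. By~\eqref{eq:level} we end with $\|\zeta\|\le1/4$ and $\|\xi_r\|<1/4$.

\emph{Step 5. $m=1$, $r\ge2$ and $0\notin S$, assuming the lemma for order $r-1$.}
The subchain $\zeta=(\xi_2,\dots,\xi_r)$ has pattern $S-1$, and hence a routine satisfying~\eqref{eq:level}. Each observation contains $\xi_1$ and, as its second component, an admissible sample for this routine.

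Observe $\xi_1$. If $|\xi_1|>1/8$, apply a constant input of the opposite sign. Since all gains are at least $1/K$, the state $\xi_1$ reaches zero in finite time. Observe at times that tend to infinity and are so close together that $\xi_1$ changes by at most $1/8$ between them. After finitely many moves $|\xi_1|\le1/8$ is observed.

Let $b$ be a known bound on $\|\zeta\|$ at this time, which we call $0$. For $\ve\le1$ the variables $\tilde\zeta_k(s)=\ve^{k-1}\zeta_k(\ve s)$ obey the equations of the subchain with input $\ve^{r-1}w$. Run its routine at the levels $b,b/2,\dots$ until $\|\tilde\zeta\|\le\ve^{r-2}/4$ is guaranteed. Then $\|\zeta\|\le1/4$. Meanwhile $\xi_1$ changes by at most $2KM^2b\,\ve$, which is below $1/8$ for small $\ve$. This wins.

These steps exhaust all cases, by induction on $r$. If $r\notin S$, use Step~2 or~4. If $S=\{r\}$, use Step~1. Otherwise $r\in S$, $m=1$ and $\ell\in\{1,2\}$. Then Step~2 or~3 applies if $0\in S$, and Step~5 applies if $0\notin S$.
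\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
By the two lemmas, the construction of Section~\ref{S:par} applies. In the variables~\eqref{eq:scale} we have $\|\xi(0)\|\le\delta_0+\ve L\le A$. Consider a run that starts with $\|\xi\|\le A$. As long as $\|\xi\|\le2MA$, the error is in the funnel, and \eqref{eq:Delta} and~\eqref{eq:par} give $\int\|\Delta\|\le\nu A$. If $\|\xi\|$ reached $2MA$, we could set $\Delta=0$ from that time on and contradict~\eqref{eq:level}. Hence~\eqref{eq:level} applies to the whole run, and the next run starts with $\|\xi\|\le A/2$. Each run takes at least the time $\tau$. Thus $\|\xi\|,\|w\|\le MA$ for all times, which proves~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{T:main}(b)}
We begin with the construction of the hidden burst for $\ell\ge3$.

\begin{lemma}\label{L:hide}
Let $n\ge2$, $T\ge1$ and $c,C_1,\mu,\bar J,h>0$. There is a constant $C$ with the following property. Let $\rho\in(0,1/2]$, let $p\in C^1([0,T+1],\R)$ satisfy
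\begin{equation}\label{eq:nondeg}
\max\{|p|,|\dot p|\}\ge c,\qquad|\dot p|\le C_1,
\end{equation}
and let $\int_0^T|v|=\mu$. Then there are $t_1\in(0,T]$ and $\varsigma\in\{-1,1\}$ such that for every $J\in(0,\bar J]$ there is a measurable $\beta:[0,t_1]\to[-1/2,\,C\rho^{-1/n}]$ for which the solution of $\delta^{(n+1)}=\beta v$ with zero initial data satisfies
\[
|\delta|\le\tfrac\rho2|p|\ \text{ and }\ |\delta^{(k)}|\le h\ \ (0\le k<n)\ \text{ on }[0,t_1],\qquad\delta^{(n)}(t_1)=\varsigma J .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Localisation.}
Let $Z$ consist of $0$ and the zeros of $p$. Between two zeros lies a critical point, where $|p|\ge c$. Hence $Z$ has at most $N_0=N_0(c,C_1,T)$ elements. Moreover,
\begin{equation}\label{eq:dist}
|p(t)|\ge(c/T)\dist(t,Z),\qquad t\in[0,T].
\end{equation}
This is clear if $|p(t)|\ge c$. Otherwise follow the direction in which $|p|$ decreases. The slope stays at least $c$ in modulus, so a point of $Z$ is met within the distance $|p(t)|/c<1$.

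Split $[0,T]$ according to the nearest point of $Z$, the side of that point, and the sign of $v$. We obtain $t^*\in Z$, a sign $\varsigma$ and a closed interval $Q\subseteq[0,T]$ on one side of $t^*$ with two properties. First, with $\sigma(t)=|t-t^*|$, we have $\sigma\le T$ and $|p|\ge c\sigma/T$ on $Q$. Second, the measure $d\mm=\max\{\varsigma v,0\}\,dt$ on $Q$ has mass at least $\mu_1:=\mu/(4N_0)$. Below, sets described by $\sigma$ are subsets of $Q$, and $\beta=0$ wherever $\varsigma v\le0$.

For a small constant $\alpha>0$, independent of $\rho$, put
\[
\sigma_k=(\alpha\rho)^{1/(n-1)}k^{n/(n-1)},\qquad k\ge1 .
\]
Then $\sigma_1^{n-1}=\alpha\rho$ and $\sigma_{k+1}-\sigma_k\le4(\alpha\rho\sigma_k)^{1/n}$. At most $T(\alpha\rho)^{-1/n}$ of the $\sigma_k$ lie in $[0,T]$.

\emph{Step 2. Choice of $\beta$.}
In each of the following cases we choose an interval $\Omega\subseteq Q$ independently of $J$. We let $t_1$ be its right end and set $\beta=0$ outside $\Omega$. Except in the last case we take $\beta=J/\mm(\Omega)$ on $\Omega$, so that $\delta^{(n)}(t_1)=\varsigma J$.

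\emph{Case 1: $\mm\{\sigma\ge\sigma_1\}\ge\mu_1/2$.}
Some $\Omega=\{\sigma_k\le\sigma\le\sigma_{k+1}\}$ has mass at least $\mu_1(\alpha\rho)^{1/n}/(2T)$. On it, $|\delta|\le J(\sigma_{k+1}-\sigma_k)^n\le4^nJ\alpha\rho\,\sigma$.

In the remaining cases $\mm\{\sigma\le\sigma_1\}\ge\mu_1/2$.

\emph{Case 2: $Q$ lies to the right of $t^*$.}
Take $\Omega=\{\sigma\le\sigma_1\}$. Then $|\delta|\le J\sigma^n\le J\alpha\rho\,\sigma$.

Now let $Q$ lie to the left of $t^*$. Choose $\sigma'\in(0,\sigma_1)$ such that $\{\sigma\le\sigma'\}$ and $\Omega_2:=\{\sigma'\le\sigma\le\sigma_1\}$ both have mass at least $\mu_1/4$. Define $\eta\in(0,1)$ by $\eta^n=\min\{1/2,\ \mu_1/(16\bar J)\}$.

\emph{Case 3: $\{\eta\sigma'\le\sigma\le\sigma'\}$ has mass at least $\mu_1/8$.}
Take this set as $\Omega$. Then $|\delta|\le J(\sigma')^n\le J\alpha\rho\,\sigma/\eta$.

\emph{Case 4: $\Omega_1:=\{\sigma\le\eta\sigma'\}$ has mass at least $\mu_1/8$.}
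Take $\Omega=\{\sigma\le\sigma_1\}$. Put $\beta=b_1$ on $\Omega_1$, $\beta=-b_2$ on $\Omega_2$ and $\beta=0$ elsewhere, where $b_1,b_2>0$ satisfy
\[
b_1\int_{\Omega_1}\sigma^n\,d\mm=b_2\int_{\Omega_2}\sigma^n\,d\mm .
\]
This identity says that $\delta(t^*)=0$, where $\beta v$ is extended by zero if $t^*>T$. It also implies $b_2\mm(\Omega_2)\le\eta^nb_1\mm(\Omega_1)$. We may therefore normalise by $b_1\mm(\Omega_1)-b_2\mm(\Omega_2)=J$, which gives $\delta^{(n)}(t_1)=\varsigma J$. Then
\[
b_1\mm(\Omega_1)\le2J,\qquad b_2\le8J\eta^n/\mu_1\le\tfrac12,\qquad\int|\beta v|\le3J .
\]
Thus $|\dot\delta|\le3J\sigma_1^{n-1}$ on $[t^*-\sigma_1,t^*]$, and $\delta(t^*)=0$ yields $|\delta|\le3J\alpha\rho\,\sigma$.

\emph{Step 3.}
In all cases $\delta=0$ before $\Omega$, and on $\Omega$ we have $|\delta|\le4^n\eta^{-1}\bar J\alpha\rho\,\sigma$ and $|\delta^{(k)}|\le3\bar J|\Omega|^{n-k}$. The length $|\Omega|$ tends to zero with $\alpha$, uniformly in $\rho$. A small $\alpha$ therefore gives the asserted bounds on $\delta$. With this $\alpha$ fixed, the lower bounds on the masses give $\beta\le C\rho^{-1/n}$.
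\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
The constant $K$ is determined below, independently of the controller and of $L$. Suppose a causal controller fails on none of the systems described in the theorem. Every solution extends to a maximal one. Hence, for each of these systems, every closed-loop solution extends to a global one with bounded output.

Put $n=\ell-1$, $p=x_{i+1}$ and $v=x_{j+1}$. We take all $f_k=0$, except for $f_j$ in Step~5. Then $(x_{i+1},\dots,x_j)=(p,\dots,p^{(n)})$ and
\[
p^{(n+1)}=G_jv+f_j,\qquad z^{(i)}=G_ip .
\]

\emph{Step 1. Changing the plant without changing the measurement.}
Suppose gains and a closed-loop solution have been constructed on $[0,t_0)$. Continue with $G_i=G_j=I$ and extend the solution globally. We call this the \emph{nominal} solution. Let $t_1>t_0$, let $a\in\R^m$ be a unit vector, and let $\beta:[t_0,t_1]\to[-1/2,K-1]$ be measurable. Define $\delta$ by $\delta^{(n+1)}=\beta\ip av$ with zero data at $t_0$. Assume that
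\begin{equation}\label{eq:hidden}
|\delta|\le\tfrac\rho2\|p\|\quad\text{on }[t_0,t_1].
\end{equation}
On $[t_0,t_1)$ replace $p$ by $\tilde p=p+\delta a$, and set
\[
G_j=I+\beta aa^\top,\qquad G_i=I+H,\qquad\text{where } H\tilde p=-\delta a .
\]
For $H$ we take $|\delta|/\|\tilde p\|$ times a Householder reflection or the identity, and $H=0$ where $\delta=0$. This choice is symmetric and measurable, and $\|H\|\le\rho$ by~\eqref{eq:hidden}. So~\eqref{eq:bad} holds.

Since $G_i\tilde p=p$, the signal $z$ is unchanged at every $t<t_1$. By causality the same input satisfies the control law. The states other than $x_{i+1},\dots,x_j$ are unchanged as well. We have thus obtained a closed-loop solution on $[0,t_1)$ for the modified plant. Note that $t_1,a,\beta$ may be chosen after inspecting the nominal solution.

\emph{Step 2. A sufficient condition for a contradiction.}
Repeating Step~1 gives times $0=t_0<t_1<\dots$ with limit $t_\infty$, and one admissible plant with a closed-loop solution on $[0,t_\infty)$. Put $T_k=t_{k+1}-t_k$. We will arrange two properties.
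\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The sequence $x(t_k)$ is unbounded.
\item\label{P2} There are constants $c'>0$, $\Lambda>1$ and $N\ge0$ such that each $[t_k,t_{k+1}]$ contains an interval of length $c'T_k$ on which the nominal $p$ of that step satisfies $\ip{a_k}{p}\ge c'\Lambda^kT_k^N$, for some unit vector $a_k$.
\end{enumerate}
If $t_\infty<\infty$, continue the plant with identity gains. The solution then extends globally, which contradicts~\ref{P1}. So $t_\infty=\infty$, and $T_k\ge k^{-2}$ for infinitely many $k$. If $i=0$, then $\|y\|=\|\tilde p\|\ge\|p\|/2$, which is unbounded by~\ref{P2}. If $i\ge1$, then $y^{(i)}$ equals the nominal $p$. The $i$-th difference of $y$ with step $c'T_k/i$ on the interval in~\ref{P2} has norm at least $(c'T_k/i)^i\,c'\Lambda^kT_k^N$. Again $y$ is unbounded, a contradiction.

It remains to achieve \ref{P1} and~\ref{P2} in the three cases excluded by~\eqref{eq:crit}.

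\emph{Step 3. The case $\ell\ge3$.}
Here $n\ge2$. We take for $a$ the first coordinate vector and write $p,v$ for the first components. None of the model polynomials
\[
\pm(1+s)^n,\qquad\pm1\pm s^n,\qquad\pm s\pm s^n
\]
has a multiple zero in $[0,\infty)$. Call a polynomial $q$ of degree $n$ \emph{regular} if its coefficients are within $\gamma$ of those of a model. We fix $\gamma\in(0,1/2)$ and $c>0$ so small that all regular $q$ satisfy $\max\{|q|,|q'|\}\ge2c$ on $[0,\infty)$. We say that $p$ has \emph{scale} $(W,R)\in(0,\infty)^2$ at time $t$ if
\[
\sum_{k=0}^n\frac{p^{(k)}(t)}{k!}(Rs)^k=WR^nq(s)\quad\text{with }q\text{ regular}.
\]

\emph{Claim.} There are $T$ and $C$, depending only on $n$, such that the following holds with $K=C\rho^{-1/n}$. From the scale $(W,R)$ at $t_0$, Step~1 leads to a scale $(W',R')$ at some $t_1\in(t_0,t_0+TR]$ with $(W')^2R'\ge2W^2R$.

By rescaling time and amplitude we may assume $t_0=0$ and $W=R=1$. Let $q$ be the Taylor polynomial at $0$ and $q_n$ its leading coefficient, so that $|q_n|\ge1/2$. Choose $T\ge8$ such that, for every regular $q$, the coefficients of $q(T+Ts)/(|q_n|T^n)$ are within $\gamma/2$ of those of $\pm(1+s)^n$.

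As long as $t\le T+1$ and $\int_0^t|v|\le\mu$, the derivatives of $p-q$ up to order $n$ are bounded by $\mu(T+1)^n$. We fix $\mu>0$ so small, and $C_1$ so large, that two things follow. First, for such $t$ the bounds~\eqref{eq:nondeg} and $|p^{(k)}|\le C_1$, $k\le n$, hold. Second, if $\int_0^T|v|\le\mu$, then the nominal $p$ has scale $(|q_n|,T)$ at time $T$. In that case the claim holds with $\beta=0$, because $q_n^2T\ge2$.

Otherwise $\int_0^{t'}|v|=\mu$ for some $t'<T$. For the purpose of applying Lemma~\ref{L:hide}, replace $v$ by zero after $t'$ and continue $p$ accordingly. Let $R_1\in(0,1)$ and $h>0$ be small constants, and put
\[
R_2=(\gamma/2)^2R_1,\qquad\bar J=n!\,C_1R_2^{-n}.
\]
The lemma provides $t_1$ and $\varsigma$. Since $\delta^{(n)}$ is constant after $t'$, we may replace $t_1$ by $\min\{t_1,t'\}$. Then $p$ and $v$ are the true nominal signals on $[0,t_1]$.

Let $p_k=p^{(k)}(t_1)/k!$. Choose $R'=R_1$ if $|p_0|\le(\gamma/2)|p_1|R_1$, and $R'=R_2$ otherwise. In both cases the smaller of the numbers $|p_0|$ and $|p_1|R'$ is at most $\gamma/2$ times the larger one, which we call $B$. By~\eqref{eq:nondeg}, $cR'\le B\le C_1$. Put
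\[
W'=B/(R')^n,\qquad J=n!\,W'\le\bar J,
\]
and perform Step~1 with the function $\beta$ that the lemma provides for this $J$. The Taylor polynomial of $\tilde p$ at $t_1$, evaluated at $R's$ and divided by $B$, equals
\[
\frac{p_0+p_1R's}{B}+\varsigma s^n
+\sum_{k=2}^n\frac{p_k(R')^k}{B}s^k+\sum_{k=0}^{n-1}\frac{\delta^{(k)}(t_1)(R')^k}{k!\,B}s^k .
\]
The first two terms together are within $\gamma/2$ of a model. The two sums change each coefficient by at most $C_1R_1/c+h/(cR_2)$. This is at most $\gamma/2$ if first $R_1$ and then $h$ is chosen small. So $\tilde p$ has scale $(W',R')$. Finally, since $n\ge2$,
\[
(W')^2R'\ge c^2(R')^{3-2n}\ge c^2/R_1\ge2
\]
for small $R_1$. All constants depend only on $n$, and the claim is proved.

Start with the Taylor polynomial $W_0(s+s^n)$, where $W_0>0$ is small, and with all other initial components zero. The claim yields scales with $W_k^2R_k\ge2^kW_0^2$ and $R_k\ge T_k/T$. We have $|p^{(n)}(t_k)|\ge W_k/2$. If $R_k\ge1$, we also have $\max\{|p(t_k)|,|\dot p(t_k)|\}\ge2cW_kR_k$. So bounded states would make $W_k^2R_k$ bounded. This proves~\ref{P1}.

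In both cases of the claim, the normalised nominal $p$ satisfies~\eqref{eq:dist} on $[0,T_k/R_k]$, with $|Z|\le N_0$. Take the middle third of a longest subinterval without points of $Z$ in its interior. In the original units this interval has length at least a constant times $T_k$. On it $p$ has a fixed sign, and $|p|$ is at least a constant times
\[
W_kR_k^{n-1}T_k=(W_k^2R_k)^{1/2}R_k^{n-3/2}T_k\ge2^{k/2}W_0\,T^{3/2-n}\,T_k^{n-1/2}.
\]
This proves~\ref{P2}.

\emph{Step 4. The case $m\ge2$, $\ell=2$.}
We maintain at the times $t_k$ the condition
\begin{equation}\label{eq:angle}
p\ne0,\qquad\dot p\ne0,\qquad\ip p{\dot p}\ge-\tfrac34\|p\|\|\dot p\|,
\end{equation}
and double $\|p\|\|\dot p\|$ in each step. The initial state can be arbitrarily small. Normalise to $t_0=0$ and $\|p(0)\|=\|\dot p(0)\|=1$. The free motion then satisfies $\|p(0)+s\dot p(0)\|^2\ge7/16$ for $s\ge0$. Fix $\mu>0$ so small that
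\[
\tfrac12\le\|p(t)\|\le10,\qquad\tfrac12\le\|\dot p(t)\|\le2
\]
as long as $t\le8$ and $\int_0^t\|v\|\le\mu$, and that $\int_0^8\|v\|\le\mu$ implies $\|p(8)\|\ge6$ and $\ip{p(8)}{\dot p(8)}>0$. In the latter case take $t_1=8$ and $\beta=0$.

Otherwise the integral reaches $\mu$ at some $t'<8$. Let $h\le1$. Some interval $\Omega\subseteq[0,t']$ of length at most $h$ has $\int_\Omega\|v\|\ge\mu h/9$. Let $t_1$ be its right end. Choose an orthonormal basis in which all coordinates of $p(t_1)$ are equal. One of the $2m$ signed basis vectors, say $a$, satisfies
\[
\int_\Omega\max\{\ip av,0\}\ge\frac{\mu h}{18m},\qquad|\ip a{p(t_1)}|\le\frac{\|p(t_1)\|}{\sqrt2}.
\]
Let $\beta$ be constant on $\Omega\cap\{\ip av>0\}$ and zero elsewhere, such that $\dot\delta(t_1)=J$. Then $0\le\beta\le18mJ/(\mu h)$ and $|\delta|\le Jh$. At $t_1$ the new velocity is $\dot p+Ja$, and the new position is within $Jh$ of $p$. Since $1/\sqrt2<3/4$, a large $J$ and then a small $h\le\rho/(4J)$ give \eqref{eq:hidden}, \eqref{eq:angle} and the doubling. This also fixes $K$.

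Property~\ref{P1} is immediate. With $R_k=\|p(t_k)\|/\|\dot p(t_k)\|$ we have $R_k\ge T_k/8$. Hence $\|p(t_k)\|^2=\|p(t_k)\|\|\dot p(t_k)\|R_k$ is at least a constant times $2^kT_k$. On $[t_k,t_k+T_k/32]$ the nominal $p$ stays within $\|p(t_k)\|/2$ of $p(t_k)$. This proves~\ref{P2}.

\emph{Step 5. The case $m\ge2$, $\ell=1$.}
Start with any small $p(0)\ne0$. In each step use the drift $f_j=Lb_1$, where $b_1=p(t_0)/\|p(t_0)\|$, for both the nominal and the modified plant. After rescaling time and amplitude the nominal solution is
\[
p(t)=(1+t)b_1+\int_0^tv .
\]
Put $d=\rho/4$, $\gamma=d/4$ and $\mu=d^2/16$. If $\int_0^1\|v\|\le\mu$, take $t_1=1$ and $\beta=0$. Then $\|p(t_1)\|\ge3/2$.

Otherwise let $t_1<1$ satisfy $\int_0^{t_1}\|v\|=\mu$. Complete $b_1$ to an orthonormal basis $b_1,\dots,b_m$ and consider the unit vectors
\[
b_1,\qquad-\gamma b_1\pm\sqrt{1-\gamma^2}\,b_k\quad(k=2,\dots,m).
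\]
As $m\ge2$, every nonzero vector has a positive inner product with one of them. By compactness of the unit sphere, one of them, say $a$, satisfies $\int_0^{t_1}\max\{\ip av,0\}\ge c_0\mu$, where $c_0>0$ depends only on $\gamma$ and $m$. Let $\beta$ be constant on $\{\ip av>0\}$ and zero elsewhere, such that $\delta$ increases from $0$ to $d$. Then $0\le\beta\le d/(c_0\mu)$, which fixes $K$. Condition~\eqref{eq:hidden} holds since $\|p\|\ge1/2$. From $\ip a{b_1}\ge-\gamma$ we obtain
\[
\|\tilde p(t_1)\|\ge\sqrt{1-2\gamma d+d^2}-\mu\ge1+d^2/16 .
\]
So $\|p(t_k)\|$ grows geometrically. Throughout each step the nominal solution satisfies $\ip{b_1}p\ge\|p(t_k)\|/2$. Hence \ref{P1} and~\ref{P2} hold, and the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{T:sharp}}
\begin{proof}
(a) We take $c_r=\frac18(1536\,n\,3^n)^{-n}$, so that the hypothesis reads $\rho\le\frac18(\omega\tau/3)^n$. Put
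\[
A=F/\omega,\qquad b=2\cdot3^n,\qquad\lambda=\frac1{32n\tau\gM},\qquad
s=\Big(\frac d{dt}+\omega\Big)^ne .
\]
Let $\hat s_k=((D+\omega)^nz)(k\tau)$, so that $u=-\lambda\hat s_k$. Take $\tau$ so small that $2^kF\omega^{k-r}<1$ for $k\le n$. Extend $e$ to negative times by its Taylor polynomial of degree $n$ at $0$, multiplied by a smooth cut-off that equals $1$ near $0$ and vanishes for $t\le-1$. For small initial data,
\[
|s|\le A/2,\qquad|e^{(r)}|\le F,\qquad|e|\le\tfrac18(\tau/3)^nA\qquad\text{for }t<0 .
\]

Consider the time up to the first instant, if any, at which $|s|=A$. The operators $(\frac d{dt}+\omega)^{-1}$ and $\frac d{dt}(\frac d{dt}+\omega)^{-1}$ have $L^\infty$-gain at most $1/\omega$ and $2$. Hence
\begin{equation}\label{eq:ek}
|e^{(k)}|\le2^k\omega^{k-n}A=2^kF\omega^{k-r},\qquad k\le n .
\end{equation}
In particular, the bounds in~\eqref{eq:io} apply. Moreover,
\begin{equation}\label{eq:rest}
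F+\sum_{k<n}\binom nk\omega^{n-k}\sup|e^{(k+1)}|\le b\,\omega A=\frac A{256\,n\kappa\tau}.
\end{equation}
Every sample, including those replaced by zero, differs from $e$ by at most $\frac18(\tau/3)^nA$. As $2/\tau+\omega\le3/\tau$, these errors contribute at most $A/8$ to $\hat s_k$.

Assume inductively that $|u|\le2\lambda A$ before the time $k\tau$. Put $\Lambda=b\omega A+2\gM\lambda A$, so that $n\tau\Lambda\le A/8$. We have $|D^le-e^{(l)}|\le l\tau\sup|e^{(l+1)}|$ for $l\le n$. Together with~\eqref{eq:rest} this gives
\[
|\hat s_k-s(k\tau)|\le n\tau\Lambda+A/8\le A/4 .
\]
Thus $|u|\le2\lambda A$ also on the next sampling interval. On that interval $|\dot s|\le\Lambda$, so $|\hat s_k-s(t)|\le A/2$. Whenever $s(t)\ge3A/4$ we therefore have $\hat s_k\ge A/4$, and
\[
\dot s\le b\,\omega A-\gm\lambda\frac A4=\frac A{256\,n\kappa\tau}-\frac A{128\,n\kappa\tau}<0 .
\]
The case $s(t)\le-3A/4$ is symmetric. So $|s|$ never reaches $A$, and \eqref{eq:ek} and the bound on $u$ hold for all times.

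(b) Apply Theorem~\ref{T:main}(b) with $m=1$ and $S=\{0,r\}$, taking $2\gm u$ as the input of~\eqref{eq:sys}. Put $\theta=G_0$ and $g=2\gm G_r$. Then $\gm\le g\le2K\gm$ with $K=C\rho^{-1/(r-1)}$. This gain is admissible if $\kappa\ge2K$, that is, if $\rho\kappa^{r-1}\ge(2C)^{r-1}=:C_r$.
\end{proof}

\end{document}
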